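\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,framed}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\theoremstyle{remark}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\numberwithin{equation}{section}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\R}{\mathbb R}
\newcommand{\DD}{\mathbb D}
\newcommand{\cO}{\mathcal O}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cV}{\mathcal V}
\newcommand{\bb}{\mathsf b}
\newcommand{\uu}{\mathsf u}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\Large\bf LQR stabilization at the limiting rate for heat equations with advection and memory:\\[1mm] a threshold speed and a hidden wave equation}
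\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider heat conduction in a flowing medium on a bounded domain, with diffusivity $\eta$ and a memory kernel $\gamma e^{-\kappa t}$ in the flux. No bounded state feedback gives a decay rate larger than $\omega_0=\kappa+\gamma/\eta$. We determine when LQR design reaches $\omega_0$ itself, that is, when the regulator problem with weight $e^{2\omega_0t}$ and an $L^2$ state cost is solvable. For a uniform flow of speed $\nu>0$, Dirichlet conditions and an input distributed over a nonempty open set $\cO$, the answer changes at $\nu_c=\sqrt{2(\gamma+\eta\kappa)}$. If $\nu<\nu_c$, every $\cO$ works. If $\nu\ge\nu_c$, the problem is solvable if and only if the \emph{wave equation} is observable from $\cO$, although the system generates an analytic semigroup. For $\nu>\nu_c$ the obstruction is not specific to LQR. In a smooth domain, a transversally reflected ray that never meets $\overline\cO$ rules out every bounded feedback, and in dimension at least two no feedback of finite rank attains $\omega_0$. In smooth domains the Riccati operator for a rate $\omega<\omega_0$ has norm at most $\exp(c/\sqrt{\omega_0-\omega})$, and this order cannot be improved in general. The threshold follows from a necessary and sufficient resolvent condition, valid for all bounded incompressible flows. We also treat the insulated interval with one scalar input, studied by Sistla and Natarajan. With the boundary values of the memory variable added to the cost, that problem is solvable exactly when their non-orthogonality conditions hold up to $\omega_0$ together with one new condition.
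\end{abstract}

\noindent{\bf Keywords}. Heat equation with memory, essential spectrum, linear quadratic regulator, geometric control condition, Hautus test, reciprocal system

\section{Introduction}

In a material with memory the heat flux depends on past temperature gradients as well as on the present one \cite{Nu}. When the kernel is $\gamma e^{-\kappa t}$, the history can be stored in one extra variable, and the temperature solves a heat equation coupled to an ODE. The state operator generates an analytic semigroup, but its resolvent is not compact. Its eigenvalues accumulate at $-\omega_0$, where $\omega_0=\kappa+\gamma/\eta$ and $\eta$ is the diffusivity. This paper studies feedback at that accumulation point when the medium flows.

Memory obstructs null controllability by fixed actuators \cite{IvPa,GuIm,SoVa}. Controllability can be restored by a control region that moves over the whole domain \cite{ChZhZu,WaZhZu}. For a fixed actuator the natural goal is therefore the best possible decay. Rates $\omega<\omega_0$ are obtained in \cite{AkMi} for a Burgers equation with memory, and in \cite{SiAkMiNa} by a computable LQR design. Output feedback is studied in \cite{KhMaRo}.

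The work closest to ours is that of Sistla and Natarajan \cite{SiNa}. They introduce advection on an insulated interval and compute the spectrum. Under non-orthogonality conditions they show that Galerkin LQR gains achieve any given rate $\omega<\omega_0$, and they prove that no rate above $\omega_0$ is possible. The results for $\omega<\omega_0$ use the fact that only finitely many eigenvalues must be moved. They do not say whether the supremum $\omega_0$ is attained, or whether the design degenerates as $\omega$ approaches it.

Our main result is that the answers depend on the flow speed and on the geometry of rays. Let $\Pi_\omega$ be the Riccati operator for the rate $\omega$ and an $L^2$ state cost. Consider a uniform flow of speed $\nu>0$ in a bounded domain $\Omega\subset\R^d$, with Dirichlet conditions and an input distributed over a nonempty open set $\cO$. Theorem~\ref{thm:main} and Proposition~\ref{pr:lqr} show that
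\[
\sup_{\omega<\omega_0}\|\Pi_\omega\|<\infty
\iff
\nu^2<2(\gamma+\eta\kappa)\ \text{ or the wave equation is observable from }\cO .
\]
In that case the LQR gains converge strongly to a gain with decay rate exactly $\omega_0$. Observability of waves is the property governed by the geometric control condition of Bardos, Lebeau and Rauch \cite{BaLeRa}. Strictly above the threshold, $\omega_0$ is attained by no gain of finite rank if $d\ge2$. It is attained by no bounded gain at all if $\Omega$ is smooth and a transversally reflected ray avoids $\overline\cO$ (Theorem~\ref{thm:nogain}). For smooth $\Omega$ and any $\cO$ we prove $\|\Pi_\omega\|\le\exp(c/\sqrt{\omega_0-\omega})$. This order is reached above the threshold when $d\ge2$, $\Omega$ is a ball and $\overline\cO\subset\Omega$ (Theorem~\ref{thm:cost}).

The threshold is derived from a necessary and sufficient condition for arbitrary bounded incompressible flows (Theorem~\ref{thm:flow}). We also solve the problem for the model of \cite{SiNa}, with two boundary terms added to the cost (Theorem~\ref{thm:interval}). There the accumulation point is an eigenvalue of the adjoint operator, and it imposes a condition on the actuator that is invisible at every rate $\omega<\omega_0$.

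The wave equation appears when the spectral parameter $\lambda$ is replaced by an affine function of $1/(\lambda+\omega_0)$. Inverting the spectral parameter is the idea behind reciprocal systems \cite{Cu}, where it makes an unbounded generator bounded. We use it in the opposite direction. The reduction of $-\Delta+2ik\partial_1$ to a Helmholtz operator is classical for Rossby waves in a closed basin \cite{Pe}. We also use the passage from resolvent estimates to observability \cite{BuZw,Mi}, weak observability inequalities \cite{TrWaXu}, and compactness--uniqueness arguments \cite{BaLeRa,DuOl}. A frequency criterion for exponential stabilizability is given in \cite{KuWaYu}. Such criteria do not apply directly here, because the system shifted by $\omega_0$ is never exponentially stabilizable.

Section~\ref{sec:model} describes the model and the problem. Section~\ref{sec:prop} reduces the problem to a small half-disc in the spectral plane. Section~\ref{sec:lqr} characterizes solvability, and Section~\ref{sec:lim} proves the nonexistence results and cost bounds. Examples and concluding remarks are in Sections~\ref{sec:ex} and~\ref{sec:con}. The appendix contains an auxiliary lemma.

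\medskip\noindent{\bf Notations and definitions}. Function spaces are complex. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $\|\cdot\|_\cO$ for the norm of $L^2(\cO)$. Norms of operators, inputs and outputs also carry no subscript. The bilinear pairing that extends $\int_\Omega F\phi$ is $(F,\phi)$, and $M^t$ is the transpose of $M$ for this pairing. Laplace transforms are denoted by hats. The letter $c$ denotes positive constants that may change from line to line.

\section{Model and problem statement}\label{sec:model}

Fix $\eta,\gamma,\kappa>0$ and put
\[
g=\frac\gamma\eta,\qquad \omega_0=\kappa+g,\qquad \beta=\frac1{2\eta},\qquad \nu_c=\sqrt{2(\gamma+\eta\kappa)},
\]
so that $\omega_0=\beta\nu_c^2$. Let $\Omega\subset\R^d$ be bounded, open and connected, with variable $\xi$. The temperature $y$ and the memory variable $z$ satisfy
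\begin{equation}\label{eq:pde}
y_t=\operatorname{div}(\eta\nabla y+\nabla z-vy)+\bb u,\qquad z_t=\gamma y-\kappa z ,
\end{equation}
where $v\in L^\infty(\Omega;\R^d)$ is the velocity and $u(t)\in U$ is the input. The boundary conditions are encoded in a space $W$ carrying the $H^1$ norm. The choice $W=H^1_0(\Omega)$ gives Dirichlet conditions, and $W=H^1(\Omega)$ gives zero total flux. We consider three settings.
\begin{itemize}
\item[(F)] \emph{Incompressible flow.} Either $W=H^1_0(\Omega)$, or $\Omega$ is Lipschitz and $W=H^1(\Omega)$. We assume $\int v\cdot\nabla(\phi\psi)=0$ for all $\phi,\psi\in W$. This means that $\operatorname{div}v=0$ and, in the second case, that $v$ is tangent to the boundary. The set $\cO\subset\Omega$ is open and nonempty, $U=L^2(\cO)$, and $\bb$ is extension by zero.
\item[(U)] \emph{Uniform flow.} This is the case of (F) with $W=H^1_0(\Omega)$ and $v=(\nu,0,\dots,0)$, $\nu>0$. After a translation, $\Omega\subset\{0<\xi_1<l\}$.
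\item[(I)] \emph{Insulated interval} \cite{SiNa}. Here $\Omega=(0,1)$, $W=H^1(0,1)$, $v=\nu>0$, $U=\mathbb C$ and $\bb u=bu$ with $b\in L^2(0,1)$.
\end{itemize}
Define $\Delta:W\to W'$ and $\cD:L^2(\Omega)\to W'$ by
\[
(\Delta w,\phi)=-\int\nabla w\cdot\nabla\phi,\qquad(\cD y,\phi)=-\int y\,v\cdot\nabla\phi ,
\]
and let $D(\Delta)=\{f\in W:\Delta f\in L^2(\Omega)\}$. In (F), $\cD$ acts on $W$ as the skew-symmetric operator $v\cdot\nabla$. On $X=L^2(\Omega)\times W$, system \eqref{eq:pde} reads $\dot x=Ax+Bu$ with $x=(y,z)$ and
\[
A(y,z)=\big(\Delta(\eta y+z)-\cD y,\ \gamma y-\kappa z\big),\qquad Bu=(\bb u,0).
\]
The domain $D(A)$ consists of the elements of $V=W\times W$ for which the first component lies in $L^2(\Omega)$. The operator $-A$ is associated with the form
\[
\langle\nabla(\eta y+z)-vy,\nabla p\rangle-\langle\gamma y-\kappa z,q\rangle_W,\qquad (y,z),(p,q)\in V.
\]
This form is continuous, and Young's inequality shows that it satisfies G\aa rding's inequality. Hence $A$ generates an analytic semigroup, and $-A^*$ is associated with the adjoint form.

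Let $Cx=(y,z)\in L^2(\Omega)^2$ in (F), and $Cx=(y,z,z(0),z(1))\in L^2(0,1)^2\times\mathbb C^2$ in (I). For $0\le\omega\le\omega_0$ and the solution with $x(0)=x^0$, put
\[
J_\omega(u,x^0)=\int_0^\infty e^{2\omega t}\big(\|Cx(t)\|^2+\|u(t)\|^2\big)\,dt,\qquad
\cV(\omega)=\sup_{\|x^0\|_X\le1}\ \inf_uJ_\omega(u,x^0).
\]
Suppose that the infimum is finite for each $x^0$. By \cite[Section~6.2]{CuZw} it then equals $\langle\Pi_\omega x^0,x^0\rangle_X$, where $\Pi_\omega\in\cL(X)$ is the minimal nonnegative solution of
\[
(A+\omega I)^*\Pi+\Pi(A+\omega I)-\Pi BB^*\Pi+C^*C=0,
\]
and the optimal input is $u=K_\omega x$ with $K_\omega=-B^*\Pi_\omega$. In particular $\cV(\omega)=\|\Pi_\omega\|<\infty$.

\begin{framed}
\begin{problem}\label{prob}
Find a \emph{critical gain}, that is, an operator $K\in\cL(X,U)$ with
\[
\|e^{t(A+BK)}\|\le c\,e^{-\omega_0t}\qquad\forall\,t\ge0 .
\]
Determine also when $\cV(\omega_0)<\infty$, so that the LQR gain $K_{\omega_0}$ exists.
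\end{problem}
\end{framed}

A critical gain solves the $\omega$-stabilization problem of \cite{SiNa} for all $\omega<\omega_0$ at once. As in that paper, the initial memory $z(0)$ is arbitrary.

\section{Properties of $A$ and $B$ near the accumulation point}\label{sec:prop}

Put $A_0=A+\omega_0I$ and $R(\delta)=(\delta I-A_0)^{-1}$. Multiplying the state and input by $e^{\omega_0t}$ gives the shifted system
\begin{equation}\label{eq:shift}
\dot x=A_0x+Bu .
\end{equation}
In these variables $J_{\omega_0-\eps}$ has the weight $e^{-2\eps t}$. Throughout the paper $\lambda=\delta-\omega_0$, and for $\delta\ne0$
\begin{equation}\label{eq:zeta}
\zeta=\beta\Big(\frac g\delta-1\Big),\qquad M(\delta)=-\Delta-2\zeta(\lambda+\cD)\in\cL(W,W').
\end{equation}
Thus $\delta=\beta g/(\zeta+\beta)$, the half-plane $\Re\delta>0$ corresponds to $\Re\zeta>-\beta$, and $\delta\to0$ corresponds to $\zeta\to\infty$.

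The equation $(\delta I-A_0)(y,z)=(y^0,z^0)+Bu$ means that $(y,z)\in V$ and
\begin{equation}\label{eq:res}
\lambda y-\Delta(\eta y+z)+\cD y=y^0+\bb u,\qquad(\delta-g)z=\gamma y+z^0 .
\end{equation}
Given the second equation, the first is equivalent to
\begin{equation}\label{eq:Z}
\eta\delta M(\delta)z=\gamma(y^0+\bb u)+(\lambda+\cD-\eta\Delta)z^0,
\end{equation}
and, if $\delta\ne g$, also to
\begin{equation}\label{eq:Y}
\eta\delta M(\delta)y=(\delta-g)(y^0+\bb u)+\Delta z^0 .
\end{equation}
The results of this section apply to both (F) and (I).

\subsection{Spectrum and left eigenvectors}

\begin{framed}
\begin{lemma}\label{lem:spec}
Let $K\in\cL(X,U)$ and $E(y,z)=(0,z)$. Then $0\in\sigma(A_0+BK)$, and $(\delta I-A_0-BK)^{-1}-\delta^{-1}E$ is compact for each $\delta$ in the resolvent set. Every nonzero point of $\sigma(A_0+BK)$ is an isolated eigenvalue of finite algebraic multiplicity.
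\end{lemma}
\end{framed}

\begin{proof}
Let $x=(y,z)$ solve \eqref{eq:res} with $u=Kx$, and put $w=\eta y+z$. The resolvent maps $X$ boundedly into $V$, so $y\in L^2(\Omega)$ depends compactly on the data. The right side of
\[
(I-\Delta)w=y^0+\bb Kx+w-\lambda y-\cD y
\]
then depends compactly on the data in $W'$, and hence so does $w$ in $W$. Finally $\delta z=z^0+gw$. This excludes $\delta=0$ and proves the compactness assertion. The resolvent is thus a compact perturbation of an operator with spectrum $\{0,1/\delta\}$. The last assertion follows from the analytic Fredholm theorem and spectral mapping.
\end{proof}

In particular $\|e^{t(A+BK)}\|\ge e^{-\omega_0t}$ for every $K$, and $R(\delta)B$ is compact.

A \emph{left eigenvector} for $\delta$ is a nonzero $\ell\in X'$ with $\ell(A_0x)=\delta\ell(x)$ on $D(A)$. Write $\ell(y,z)=\int yf+\ell_2(z)$. By the description of $A^*$ through the adjoint form, the eigenvalue relation means that $f\in W$ and
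\[
\big(\lambda y-\Delta(\eta y+z)+\cD y,f\big)+\ell_2\big((\delta-g)z-\gamma y\big)=0\qquad\forall\,(y,z)\in V .
\]
The vectors $((\delta-g)\phi,\gamma\phi)$ and $(\phi,0)$ with $\phi\in W$ span $V$. Testing with them shows that left eigenvectors correspond to nonzero solutions $f\in W$ of
\begin{equation}\label{eq:adj}
-\eta\delta\Delta f+(\delta-g)(\lambda f-v\cdot\nabla f)=0\quad\text{in }W',
\end{equation}
through the formula
\begin{equation}\label{eq:ell}
\ell(y,z)=\int yf+\frac1\gamma\int\big(\eta\nabla z\cdot\nabla f+z(\lambda f-v\cdot\nabla f)\big).
\end{equation}
We shall use the Hautus condition
\begin{equation}\tag{H}
\ell B\ne0\quad\text{for every left eigenvector $\ell$ with }\Re\delta\ge0 .
\end{equation}
In (F) it always holds. For $\delta\neq0$, a solution of \eqref{eq:adj} that vanishes on $\cO$ vanishes on $\Omega$, by unique continuation for $|\Delta f|\le c(|f|+|\nabla f|)$ \cite{Ar}. For $\delta=0$ the equation is $\omega_0f+v\cdot\nabla f=0$, and skew-symmetry gives $f=0$. In (I), by contrast, the last equation has the solution $f=e^{-\omega_0\xi/\nu}$.

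\subsection{An energy estimate and its consequences}

The operator $C$ is compact, but the cost still bounds the full state.

\begin{framed}
\begin{lemma}\label{lem:energy}
There is a constant $c$ such that all solutions of \eqref{eq:shift} satisfy
\[
\|x(t)\|_X^2\le c\|x(0)\|_X^2+c\int_0^t\big(\|Cx\|^2+\|u\|^2\big)\,ds\qquad\forall\,t\ge0 .
\]
\end{lemma}
\end{framed}

\begin{proof}
By density it suffices to treat classical solutions. Fix $m>g/\eta$ and put $G=(mI-\Delta)^{-1}$, $w=\eta y+z$ and $p=z+gGy$. Since $w-p=(\eta I-gG)y$, the map $(y,z)\mapsto(w,p)$ is an isomorphism of $X$. From \eqref{eq:shift} we get $\dot z=gw$ and
\[
\dot w=\eta(\Delta w-\cD y+\omega_0y+\bb u)+gw,\qquad \dot p=gG(mw-\cD y+\omega_0y+\bb u).
\]
Let $a=\|Cx\|+\|u\|$. Then $\|w\|+\|p\|+\|Gy\|_W\le ca$, so
\[
\frac12\frac d{dt}\big(\|w\|^2+m\|p\|^2+\|\nabla p\|^2\big)\le-\eta\|\nabla w\|^2+ca(a+\|\nabla w\|)+g\Re\langle y,v\cdot\nabla z\rangle .
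\]
Insert $\eta y=w-z$ in the last term and integrate by parts. In (F) this gives
\[
\eta\Re\langle y,v\cdot\nabla z\rangle=-\Re\langle v\cdot\nabla w,z\rangle .
\]
In (I) there is the additional term $\nu\big[\Re(w\bar z)-|z|^2/2\big]_0^1$. In both cases the result is at most $ca(a+\|\nabla w\|)$. By Young's inequality the time derivative is at most $ca^2$, and we integrate.
\end{proof}

\begin{framed}
\begin{proposition}\label{pr:lqr}
We have $\cV(\omega_0)<\infty$ if and only if $\sup_{\omega<\omega_0}\cV(\omega)<\infty$. In this case $\Pi_\omega\to\Pi_{\omega_0}$ strongly as $\omega\uparrow\omega_0$, the gain $K_{\omega_0}$ is critical, and every closed-loop solution of \eqref{eq:pde} satisfies $e^{\omega_0t}\|x(t)\|_X\to0$.

If $\omega<\omega_0$ and $\cV(\omega)<\infty$, then $K_\omega$ gives a decay rate larger than $\omega$.
\end{proposition}
\end{framed}

\begin{proof}
The optimal cost increases with $\omega$. Suppose that $\cV$ is bounded below $\omega_0$. Fix $x^0$ and let $u_n$ be optimal for $\omega_n\uparrow\omega_0$. A subsequence converges weakly in $L^2$ on bounded intervals to some $u$. Lower semicontinuity gives $J_{\omega_0}(u,x^0)\le\lim\langle\Pi_{\omega_n}x^0,x^0\rangle_X$. This proves the equivalence and, by monotonicity, the strong convergence.

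Lemma~\ref{lem:energy} shows that $A_0+BK_{\omega_0}$ generates a bounded semigroup. It has no imaginary eigenvalue, because the cost is finite and $C$ is injective. Its spectrum is countable by Lemma~\ref{lem:spec}. On a Hilbert space these three properties imply strong stability \cite{ArBa}.

For $\omega=\omega_0-\eps$, multiply the estimate of Lemma~\ref{lem:energy} by $e^{-2\eps t}$ and integrate. All orbits of $A+\omega I+BK_\omega$ are then square integrable. Datko's lemma \cite[Lemma~5.1.2]{CuZw} gives exponential stability.
\end{proof}

\subsection{Reduction to a half-disc}

Let $\DD_r=\{\delta:\Re\delta\ge0,\ 0<|\delta|\le r\}$. A function $F$ from $\DD_r$ to a Hilbert space belongs to the class $\cH$ if it is continuous, holomorphic in the interior, and
\[
\lim_{\delta\to0}\delta F(\delta)=0,\qquad\int_{-r}^r\|F(is)\|^2\,ds<\infty .
\]
Bounded continuous functions that are holomorphic in the interior belong to $\cH$. Moreover,
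\begin{equation}\label{eq:PW}
e^{\alpha\tau}F\in L^2(0,\infty)\text{ for some }\alpha>\beta\quad\Longrightarrow\quad\delta^{-1}\hat F(\zeta)\in\cH .
\end{equation}
Indeed, the limit follows from the Riemann--Lebesgue lemma. On the imaginary $\delta$-axis we have $\Re\zeta=-\beta$ and $|d\zeta|=\beta g|\delta|^{-2}|d\delta|$, so the integral is finite by Plancherel's theorem.

\begin{framed}
\begin{proposition}\label{pr:loc}
Assume (H). Suppose that, for some $r>0$ and each $h\in W$, there are functions $\hat y:\DD_r\to W$ and $\hat u:\DD_r\to U$, linear in $h$, such that
\begin{equation}\label{eq:loc}
\eta\delta M(\delta)\hat y=\Delta h+(\delta-g)\bb\hat u,\qquad\|\hat u(\delta)\|\le c|\delta|^{-1}\|h\|_W ,
\end{equation}
and such that $C(0,\hat y)$ and $\hat u$ belong to $\cH$. Then $\cV(\omega_0)<\infty$.
\end{proposition}
\end{framed}

\begin{proof}
Let $\cF$ be the space of initial states for which some solution of \eqref{eq:shift} has $(Cx,u)\in L^2(0,\infty)$. We must show that $\cF=X$.

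\emph{Step 1: trajectories of finite cost.} Decrease $r$ so that $r<g$ and the circle $|\delta|=r$ misses $\sigma(A_0)$. On $\DD_r$ put $\hat x=\big(\hat y,(\gamma\hat y+h)/(\delta-g)\big)$. Then $C\hat x\in\cH$, and \eqref{eq:Y} gives
\begin{equation}\label{eq:locx}
(\delta I-A_0)\hat x=(0,h)+B\hat u .
\end{equation}
On the open left half of the circle put $\hat u=0$ and $\hat x=R(\delta)(0,h)$. Now \eqref{eq:locx} holds on the whole circle, where $\hat x$ is piecewise continuous in $D(A)$. Since $\oint e^{\delta t}d\delta=0$, the functions
\[
x_h(t)=\frac1{2\pi i}\oint_{|\delta|=r}e^{\delta t}\hat x(\delta)\,d\delta,\qquad u_h(t)=\frac1{2\pi i}\oint_{|\delta|=r}e^{\delta t}\hat u(\delta)\,d\delta
\]
solve \eqref{eq:shift}. The left half of the circle contributes $O((1+t)^{-1})$ to $(Cx_h,u_h)$. By the definition of $\cH$, the right half can be deformed to $[-ir,ir]$, and its contribution is square integrable by Plancherel's theorem. Hence $x_h(0)\in\cF$.

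\emph{Step 2: finite codimension.} The set $\{R(\delta)Bu:|\delta|=r,\ \|u\|\le1\}$ is relatively compact. Together with Lemma~\ref{lem:spec}, this shows that $h\mapsto x_h(0)-(0,h)$ is compact. Choose $\alpha>0$ so that the line $\Re\delta=-\alpha$ misses $\sigma(A_0)$. The part of the spectrum to its right is bounded. Let $P$ be the corresponding Riesz projection. Then $P-E$ is compact. On $(I-P)X$ the analytic semigroup is exponentially stable, so $(I-P)X\subset\cF$. The operator
\[
(y,h)\longmapsto(I-P)(y,0)+x_h(0)
\]
is therefore a compact perturbation of the identity with range in $\cF$. Hence $\cF$ is closed and has finite codimension.

\emph{Step 3: the codimension is zero.} Let $N=A_0P\in\cL(X)$, $x^1\in\cF$ and $u^0\in U$. In time $t$, the constant input $u^0$ steers
\[
e^{-tN}Px^1-\int_0^te^{-sN}PBu^0\,ds
\]
into $x^1+(I-P)X\subset\cF$. So this state belongs to $\cF$. Differentiating at $t=0$ gives $Nx^1+PBu^0\in\cF$. Consequently the annihilator of $\cF$ is invariant under $\ell\mapsto\ell N$, and its elements satisfy $\ell=\ell P$ and $\ell B=0$.

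If this finite-dimensional space is nonzero, it contains a left eigenvector $\ell$. Its eigenvalue $\delta$ has negative real part by (H). The finite-dimensional spectral subspace of $\delta$ therefore lies in $\cF$. The complementary spectral subspace lies in the range of $\delta I-A_0$. Since $\ell$ vanishes on both, $\ell=0$, a contradiction.
\end{proof}

\section{LQR design at the rate $\omega_0$}\label{sec:lqr}

\subsection{Incompressible flows}

In setting (F) define
\[
L_\pm(\zeta)=I-\Delta+2\zeta(\omega_0\pm v\cdot\nabla),\qquad a(\delta)=1+(g-\delta)/\eta .
\]
Then $M(\delta)=L_-(\zeta)-a(\delta)$ and $M(\delta)^t=L_+(\zeta)-a(\delta)$. For $f\in D(\Delta)$, skew-symmetry gives
\begin{equation}\label{eq:id}
\Re\langle L_\pm(\zeta)f,\zeta f\rangle=\Re\zeta\,\|f\|_W^2+2\omega_0|\zeta|^2\|f\|^2 .
\end{equation}
From this identity, and from pairing $L_+(\zeta)f$ with $f$, we get for $-\beta\le\Re\zeta\le0$
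\begin{equation}\label{eq:comp}
|\zeta|\|f\|\le c\big(\|f\|_W+\|L_+(\zeta)f\|\big),\qquad\|f\|_W\le c\big(|\zeta|\|f\|+\|L_+(\zeta)f\|\big).
\end{equation}
We also note that
\begin{equation}\label{eq:lip}
\|(L_+(\zeta)-L_+(\zeta'))f\|\le c|\zeta-\zeta'|\,\|f\|_W .
\end{equation}

All our necessary conditions in (F) come from one identity. Let $f\in W$, and let $(x,u)$ solve \eqref{eq:shift} with $x(0)=(0,\bar f)$. Suppose that both Laplace transforms converge absolutely at $\delta\notin\{0,g\}$. Pairing \eqref{eq:Y} with $f$ gives
\begin{equation}\label{eq:test}
\|\nabla f\|^2=-\eta\delta\big(M(\delta)^tf,\hat y(\delta)\big)+(\delta-g)\int_\cO f\,\hat u(\delta).
\end{equation}
Suppose that $\eps\ge0$ and $\cV(\omega_0-\eps)<\infty$, and take the optimal input. By Lemma~\ref{lem:energy} the transforms converge for $\Re\delta>\eps$. For $f\in D(\Delta)$, the Cauchy--Schwarz inequality then yields
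\begin{equation}\label{eq:test2}
\|\nabla f\|^2\le\Big(\frac{\cV(\omega_0-\eps)}{2(\Re\delta-\eps)}\Big)^{1/2}\|f\|_W\big(\eta|\delta|\,\|M(\delta)^tf\|+|\delta-g|\,\|f\|_\cO\big).
\end{equation}

\begin{framed}
\begin{theorem}\label{thm:flow}
In setting (F), $\cV(\omega_0)<\infty$ if and only if there are $c,k_0>0$ such that
\begin{equation}\label{eq:R}
|\zeta|\|f\|\le c\big(\|L_+(\zeta)f\|+|\zeta|\|f\|_\cO\big)
\end{equation}
for all $f\in D(\Delta)$ and all $\zeta$ with $-\beta\le\Re\zeta\le0$ and $|\zeta|\ge k_0$.
\end{theorem}
\end{framed}

\begin{proof}
\emph{Necessity.} Let $0<\alpha\le\beta/2$, $-\beta+\alpha\le\Re\zeta\le0$ and $|\zeta|\ge3\beta$. Then $|\delta|\le c|\zeta|^{-1}$ and $\Re\delta\ge\alpha|\zeta|^{-2}/c$. By \eqref{eq:test2} with $\eps=0$,
\[
\|f\|_W\le c\alpha^{-1/2}\big(\|L_+(\zeta)f\|+\|f\|+|\zeta|\|f\|_\cO\big),
\]
with $c$ independent of $\alpha$. If $-\beta\le\Re\zeta<-\beta+\alpha$ and $|\zeta|\ge4\beta$, apply this at $\zeta+\alpha$. By \eqref{eq:lip} the error is at most $c\alpha^{1/2}\|f\|_W$, which is absorbed once $\alpha$ is fixed small enough. Now use \eqref{eq:comp} and absorb $\|f\|$ for large $|\zeta|$. This gives \eqref{eq:R}.

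\emph{Sufficiency. Step 1: a wider strip.} We claim that, for some $\alpha_1>\beta$,
\begin{equation}\label{eq:R2}
\|f\|_W\le c\big(\|L_+(\zeta)f\|+|\zeta|\|f\|_\cO\big)\qquad\forall\,f\in D(\Delta),\ -\alpha_1\le\Re\zeta\le0 .
\end{equation}
By \eqref{eq:lip} it suffices to treat $-\beta\le\Re\zeta\le0$. For $|\zeta|\ge k_0$ use \eqref{eq:R} and \eqref{eq:comp}. If the estimate fails for $|\zeta|\le k_0$, there are $\zeta_n\to\zeta$ and $f_n$ with $\|f_n\|_W=1$ for which the right side tends to zero. Then $(I-\Delta)f_n$ is bounded in $L^2(\Omega)$, so a subsequence converges in $W$. The limit $f\ne0$ satisfies $L_+(\zeta)f=0$, and $\zeta f=0$ on $\cO$. Since $L_+(0)$ is injective, $\zeta\ne0$, and this contradicts unique continuation.

\emph{Step 2: the reciprocal system.} Fix $\alpha\in(\beta,\alpha_1)$. By Lemma~\ref{lem:rec}, for each $h\in W$ the system
\begin{equation}\label{eq:rec}
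(I-\Delta)\Theta+2(\omega_0-\cD)\Theta'=\bb\uu,\qquad\Theta(0)=h,
\end{equation}
has a solution $(\Theta_h,\uu_h)$, linear in $h$, such that
\begin{equation}\label{eq:recest}
\int_0^\infty e^{2\alpha\tau}\big(\|\Theta_h\|_W^2+\|\Theta_h'\|^2+\|\uu_h\|^2\big)\,d\tau\le c\|h\|_W^2 .
\end{equation}
Let $\Psi_h=\zeta\hat\Theta_h-h$ be the transform of $\Theta_h'$. On $\Re\zeta\ge-\beta$ these transforms are holomorphic and satisfy $\|\hat\Theta_h\|_W+\|\Psi_h\|+\|\hat\uu_h\|\le c\|h\|_W$. Moreover,
\begin{equation}\label{eq:recL}
L_-(\zeta)\hat\Theta_h=2(\omega_0-\cD)h+\bb\hat\uu_h,\qquad L_-(\zeta)\Psi_h=\Delta h-h+\zeta\bb\hat\uu_h .
\end{equation}

\emph{Step 3: sources in $L^2(\Omega)$.} Let $F\in L^2(\Omega)$, $\Re\zeta\ge-\beta$ and $\zeta_1=\zeta+\beta+1$. By \eqref{eq:id} and the Lax--Milgram lemma, $\Phi=L_-(\zeta_1)^{-1}F$ exists and $\|\Phi\|_W+|\zeta_1|\|\Phi\|\le c\|F\|$. Also
\[
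L_-(\zeta)\Phi=F-2(\beta+1)(\omega_0-\cD)\Phi .
\]
Put $R_1F=\Phi+\hat\Theta_{(\beta+1)\Phi}$ and $R_2F=\hat\uu_{(\beta+1)\Phi}$. These operators are holomorphic in $\zeta$, and \eqref{eq:recL} gives
\[
L_-(\zeta)R_1F=F+\bb R_2F,\qquad|\zeta|\|R_1F\|+\|R_2F\|\le c\|F\| .
\]

\emph{Step 4: the solution on the half-disc.} For small $r$, the operator $a(\delta)R_1$ has norm at most $1/2$ on $L^2(\Omega)$ for all $\delta\in\DD_r$. Put
\[
F=(I-aR_1)^{-1}(h+a\Psi_h),\qquad\hat y=\frac{\Psi_h+R_1F}{\eta\delta},\qquad\hat u=\frac{\zeta\hat\uu_h+R_2F}{\delta-g}.
\]
Since $M=L_--a$, these functions satisfy \eqref{eq:loc}. The terms containing $F$ are bounded in $L^2$ by $c\|h\|_W$. The other two terms are $\Psi_h/(\eta\delta)$ and $-\beta\hat\uu_h/\delta$, and they belong to $\cH$ by \eqref{eq:PW}. Proposition~\ref{pr:loc} completes the proof.
\end{proof}

Condition \eqref{eq:R} is unaffected by adding a constant to $L_+$. Suppose that $W=H^1_0(\Omega)$ and $v=\nabla\varphi$, with $\varphi\in W^{1,\infty}(\Omega)$ real and harmonic. The substitution $f=e^{\zeta\varphi}\phi$ then turns \eqref{eq:R} into
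\begin{equation}\label{eq:Rw}
|\zeta|\|\phi\|\le c\big(\|(|v|^2\zeta^2+2\omega_0\zeta-\Delta)\phi\|+|\zeta|\|\phi\|_\cO\big),
\end{equation}
for the same values of $\zeta$. This is a Hautus inequality for the damped wave equation $|v|^2\theta_{tt}+2\omega_0\theta_t-\Delta\theta=0$. For constant $|v|$, high frequencies of this equation decay at the rate $\omega_0/|v|^2$, while the strip in \eqref{eq:Rw} asks for the rate $\beta$. The two rates agree when $|v|=\nu_c$.

\begin{framed}
\begin{corollary}\label{cor:slow}
In setting (F), each of the following implies $\cV(\omega_0)<\infty$:
\begin{itemize}
\item[(a)] $\|v\|_{L^\infty(\Omega)}<\nu_c/\sqrt2$;
\item[(b)] $W=H_0^1(\Omega)$, $v=\nabla\varphi$ as above, and $\|v\|_{L^\infty(\Omega\setminus\cO)}<\nu_c$.
\end{itemize}
\end{corollary}
\end{framed}

\begin{proof}
(a) If \eqref{eq:R} fails, there are $\zeta_n\to\infty$ in the strip and $f_n$ with $|\zeta_n|\|f_n\|=1$ and $L_+(\zeta_n)f_n\to0$. By \eqref{eq:id}, $2\omega_0\le\beta\|f_n\|_W^2+o(1)$. Pairing with $f_n$ gives $\|f_n\|_W^2\le2\|v\|_\infty\|f_n\|_W+o(1)$. Hence $2\omega_0\le4\beta\|v\|_\infty^2$, contrary to the assumption.

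(b) The imaginary part of $\langle(|v|^2\zeta^2+2\omega_0\zeta-\Delta)\phi,\phi\rangle$ is $2\Im\zeta\int(|v|^2\Re\zeta+\omega_0)|\phi|^2$. The weight in this integral is at least $\beta(\nu_c^2-|v|^2)$, and \eqref{eq:Rw} follows.
\end{proof}

\subsection{Uniform flow and the wave equation}

Consider $\theta_{tt}=\Delta\theta$ in $\Omega$ with Dirichlet conditions, and its conserved energy $\cE=\|\nabla\theta\|^2+\|\theta_t\|^2$. The wave equation is \emph{observable from $\cO$} if, for some $T$ and $c$, all solutions of finite energy satisfy
\begin{equation}\label{eq:obs}
\cE\le c\int_0^T\|\theta_t\|_\cO^2\,dt .
\end{equation}
For a smooth domain whose boundary has no contact of infinite order with its tangent lines, this holds if every generalized ray enters $\cO$ within a fixed time \cite{BaLeRa}. The following is our main result. It needs no regularity of $\partial\Omega$.

\begin{framed}
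\begin{theorem}\label{thm:main}
Consider setting (U).
\begin{itemize}
\item[(a)] If $\nu<\nu_c$, then $\cV(\omega_0)<\infty$ for every nonempty open set $\cO$.
\item[(b)] If $\nu\ge\nu_c$, then $\cV(\omega_0)<\infty$ if and only if the wave equation is observable from $\cO$.
\end{itemize}
Whenever $\cV(\omega_0)<\infty$, the LQR gain $K_{\omega_0}$ is a critical gain.
\end{theorem}
\end{framed}

\begin{proof}
Part (a) is contained in Corollary~\ref{cor:slow}, and the last assertion in Proposition~\ref{pr:lqr}. Put $\varsigma=\nu\zeta+\omega_0/\nu$, so that $\nu^2\zeta^2+2\omega_0\zeta=\varsigma^2-\omega_0^2/\nu^2$. By Theorem~\ref{thm:flow} and \eqref{eq:Rw}, $\cV(\omega_0)<\infty$ if and only if
\begin{equation}\label{eq:helm}
|\varsigma|\|\phi\|\le c\big(\|(\varsigma^2-\Delta)\phi\|+|\varsigma|\|\phi\|_\cO\big)\qquad\forall\,\phi\in D(\Delta)
\end{equation}
for all large $\varsigma$ in the strip $\beta(\nu_c^2-\nu^2)/\nu\le\Re\varsigma\le\omega_0/\nu$.

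Assume \eqref{eq:obs}. The function $e^{\varsigma t}\phi$ solves the wave equation with source $e^{\varsigma t}(\varsigma^2-\Delta)\phi$. On $[0,T]$ it differs from the free solution with the same initial data by at most $c\|(\varsigma^2-\Delta)\phi\|$ in the energy norm. Applying \eqref{eq:obs} to that free solution gives \eqref{eq:helm}.

Conversely, let $\nu\ge\nu_c$ and assume \eqref{eq:helm}. The strip contains the imaginary axis, so
\begin{equation}\label{eq:helm2}
|k|\|\phi\|\le c\big(\|(\Delta+k^2)\phi\|+|k|\|\phi\|_\cO\big)
\end{equation}
for real $k$ with $|k|$ large. For bounded $k$, compactness and unique continuation give $\|\phi\|\le c(\|(\Delta+k^2)\phi\|+\|\phi\|_\cO)$, as in the proof of \eqref{eq:R2}. Hence \eqref{eq:helm2} holds for all real $k$.

We conclude as in \cite{BuZw,Mi}. Let $\chi_T(t)=\chi(t/T)$, where $T\ge1$ and $\chi\in C_c^\infty(0,1)$ is real and nonzero. Let $\theta$ be a finite sum of modes, and apply \eqref{eq:helm2} to the Fourier transform of $\chi_T\theta$. Plancherel's theorem gives
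\[
\int\chi_T^2\|\theta_t\|^2dt\le\frac cT\,\cE+c\int_0^T\|\theta_t\|_\cO^2\,dt .
\]
Since $\frac d{dt}\Re\langle\theta,\theta_t\rangle=2\|\theta_t\|^2-\cE$, the left side equals $\frac12T\cE\int\chi^2+O(\cE)$. For large $T$ this proves \eqref{eq:obs}, by density for all $\theta$.
\end{proof}

\subsection{The insulated interval with a scalar input}

In setting (I) and for $\delta\ne0$, equation \eqref{eq:adj} is the Neumann problem
\begin{equation}\label{eq:neu}
f''-2\zeta(\nu f'-\lambda f)=0,\qquad f'(0)=f'(1)=0 .
\end{equation}
Its nonzero solutions are computed in \cite[Theorems~3.1 and~3.9]{SiNa}. Up to a factor, they are $f=1$ for $\lambda\in\{0,-\kappa\}$, and
\begin{equation}\label{eq:fj}
f(\xi)=e^{\nu\zeta\xi}\Big(\cos\pi j\xi-\frac{\nu\zeta}{\pi j}\sin\pi j\xi\Big)\quad\text{when}\quad\pi^2j^2+\nu^2\zeta^2=2\zeta\lambda,\quad j=1,2,\dots
\end{equation}

\begin{framed}
\begin{theorem}\label{thm:interval}
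In setting (I), for every $\nu>0$, we have $\cV(\omega_0)<\infty$ if and only if
\begin{itemize}
\item[(i)] $\int_0^1bf\,d\xi\ne0$ for each nonzero solution $f$ of \eqref{eq:neu} with $\Re\lambda\ge-\omega_0$, $\lambda\ne-\omega_0$, and
\item[(ii)] $\int_0^1b(\xi)e^{-\omega_0\xi/\nu}\,d\xi\ne0$.
\end{itemize}
If (ii) holds, then the condition in (i) is automatic for all but finitely many $\lambda$. Under (i) and (ii), $K_{\omega_0}$ is a critical gain and $\|K_\omega-K_{\omega_0}\|\to0$ as $\omega\uparrow\omega_0$.
\end{theorem}
\end{framed}

\begin{proof}
Conditions (i) and (ii) together are (H). Suppose that $\ell B=0$ for a left eigenvector with $\Re\delta\ge0$. Then $\ell(x(t))=e^{\delta t}\ell(x(0))$ along \eqref{eq:shift}. The function $f$ is smooth, so integration by parts in \eqref{eq:ell} gives $|\ell(x)|\le c\|Cx\|$. The cost is therefore infinite whenever $\ell(x(0))\ne0$.

Conversely, assume (ii). We solve \eqref{eq:loc}. Put $s=-2\zeta$, $Y=(\delta-g)\hat y$ and $\tilde u=(\delta-g)\hat u$. With the flux $\psi=s^{-1}Y'+h'-\nu Y$, the equation becomes
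\[
Y'=s(\nu Y+\psi-h'),\qquad\psi'=\lambda Y-b\tilde u,\qquad\psi(0)=\psi(1)=0 .
\]
The characteristic equation is $\varrho^2=s(\nu\varrho+\lambda)$. It has a root $\varrho_+=\omega_0/\nu+O(\delta)$ that is holomorphic near $\delta=0$, and the other root is $\varrho_-=-2\nu\zeta-\varrho_+$. On $\DD_r$, with $r$ small, both real parts are bounded above. The fundamental matrix is $\left[\begin{smallmatrix}\Gamma_1'&s\Gamma_1\\ \lambda\Gamma_1&\Gamma_2\end{smallmatrix}\right]$, where
\[
\Gamma_1(\xi)=\frac{e^{\varrho_+\xi}-e^{\varrho_-\xi}}{\varrho_+-\varrho_-},\qquad\Gamma_1'=e^{\varrho_-\xi}+\varrho_+\Gamma_1,\qquad\Gamma_2=e^{\varrho_+\xi}-\varrho_+\Gamma_1 .
\]
Uniformly for $\xi\in[0,1]$ and $\delta\in\DD_r$,
\[
\Gamma_1=O(\delta),\qquad\Gamma_1'=e^{-2\nu\zeta\xi}e^{-\omega_0\xi/\nu}+O(\delta),\qquad\Gamma_2=e^{\omega_0\xi/\nu}+O(\delta).
\]
We choose the solution with $Y(0)=\psi(0)=0$. With $*$ denoting convolution over $[0,\xi]$, it is
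\[
Y=-s\,\Gamma_1'*h'-s\tilde u\,\Gamma_1*b,\qquad\psi=-s\lambda\,\Gamma_1*h'-\tilde u\,\Gamma_2*b .
\]
By (ii), $(\Gamma_2*b)(1)$ is bounded away from zero on $\DD_r$ if $r$ is small. So the condition $\psi(1)=0$ determines $\tilde u$, and $|\tilde u|\le c\|h\|_W$. It follows that, uniformly in $\xi$,
\[
\hat y(\xi)=-\frac1{\eta\delta}\int_0^\xi e^{-2\nu\zeta t}e^{-\omega_0t/\nu}h'(\xi-t)\,dt+O(\|h\|_W).
\]
Put $\tau=2\nu t$. The integral, viewed in $L^2(0,1)$ or evaluated at an endpoint, is the Laplace transform of a compactly supported $L^2$ function of $\tau$. By \eqref{eq:PW}, $C(0,\hat y)\in\cH$. If (i) also holds, Proposition~\ref{pr:loc} gives $\cV(\omega_0)<\infty$.

For $\delta\in\DD_r$, any solution of \eqref{eq:neu} is a multiple of $\Gamma_2(1-\xi)$, whose integral against $b$ is $(\Gamma_2*b)(1)\ne0$. Only finitely many points of $\sigma(A_0)$ have $\Re\delta\ge0$ and $|\delta|>r$. This proves the second assertion. The last one follows from Proposition~\ref{pr:lqr}, since $B$ has rank one.
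\end{proof}

\section{Limits on feedback in a uniform flow}\label{sec:lim}

This section concerns setting (U). Let $(e_j)_{j\ge1}$ be a real orthonormal basis of Dirichlet eigenfunctions, with eigenvalues $\mu_j$. Direct calculation gives
\begin{equation}\label{eq:conj}
M(\delta)=e^{-\nu\zeta\xi_1}\big(-\Delta+\nu^2\zeta^2-2\zeta\lambda\big)e^{\nu\zeta\xi_1}.
\end{equation}
The nonzero eigenvalues of $A_0$ are therefore the roots of the cubics $p_{\mu_j}$, where
\begin{align*}
p_\mu(\delta)&=\eta\delta^2(\mu+\nu^2\zeta^2-2\zeta\lambda)\\
&=\delta^3+\Big(\eta\mu+\frac{\nu^2}{4\eta}-g-\omega_0\Big)\delta^2+\beta g(\nu_c^2-\nu^2)\delta+\frac{\nu^2g^2}{4\eta}.
\end{align*}
Near $\delta=0$ we have $\nu^2\zeta^2-2\zeta\lambda=(\nu\zeta+\omega_0/\nu)^2+O(1)$. For real $k$ with $|k|$ large, Rouch\'e's theorem gives a root $\delta_k$ of $p_{k^2}$ at which $\nu\zeta=ik-\omega_0/\nu+O(|k|^{-1})$. Thus
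\begin{equation}\label{eq:dk}
\delta_k=-\frac{i\beta g\nu}k+\frac{\beta^2g(\nu^2-\nu_c^2)}{k^2}+O(|k|^{-3}).
\end{equation}
The other roots are $\delta_{-k}$ and a root that tends to $-\infty$. For $\nu>\nu_c$, infinitely many eigenvalues of $A$ therefore lie to the right of $-\omega_0$. By \eqref{eq:fj} the same holds in setting (I), so the rank-one gain of Theorem~\ref{thm:interval} then moves infinitely many eigenvalues.

\subsection{Nonexistence of critical gains}

\begin{framed}
\begin{theorem}\label{thm:nogain}
Consider setting (U) with $\nu>\nu_c$.
\begin{itemize}
\item[(a)] If $d\ge2$, there is no critical gain of finite rank, even for $\cO=\Omega$.
\item[(b)] Suppose that $\partial\Omega$ is smooth and that there are arbitrarily long billiard trajectories avoiding $\overline\cO$, each with finitely many reflections, all transversal. Then there is no critical gain.
\end{itemize}
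\end{theorem}
\end{framed}

\begin{proof}
Let $K$ be a critical gain, and use the closed-loop solution in \eqref{eq:test} at $\delta=\delta_k$. By \eqref{eq:dk}, $\|\hat x\|_X+\|\hat u\|\le ck^2\|f\|_W$. The second equation in \eqref{eq:res} then gives $\|\hat y\|_W\le ck^2\|f\|_W$. Write $f=e^{(\nu\zeta-ik)\xi_1}\Phi$, and note that $\nu\zeta-ik$ is bounded. By \eqref{eq:conj},
\[
M(\delta_k)^tf=e^{(\nu\zeta-ik)\xi_1}(-\Delta+2ik\partial_1)\Phi .
\]
Using Poincar\'e's inequality we obtain, for large $|k|$ and all $\Phi\in W$,
\begin{equation}\label{eq:weak}
\|\nabla\Phi\|\le c|k|\,\|(-\Delta+2ik\partial_1)\Phi\|_{W'}+ck^2\|\Phi\|_\cO .
\end{equation}
The last term is absent if $\int_\cO fu=0$ for all $u$ in the range of $K$.

Put $k_{\pm j}=\pm\sqrt{\mu_j}$, $e_{-j}=e_j$ and $\Phi_n=e^{ik_n\xi_1}e_n/(\sqrt2|k_n|)$. These are the Rossby basin modes \cite{Pe}, and they satisfy $\Delta\Phi_n=2ik_n\partial_1\Phi_n$. Their gradients are orthonormal. For $k_n\ne k_m$, orthogonality follows from the symmetry of $i\partial_1$. For $k_n=k_m$ one computes directly, using $2\int e_m\partial_1e_n=\int e_m(\Delta+k_n^2)(\xi_1e_n)=0$.

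(a) Fix $\eps>0$. Since $\Omega$ contains a cube, at least $\Lambda^d/c$ of the $k_n$ lie in $(0,\Lambda)$ for large $\Lambda$. As $d\ge2$, there are arbitrarily large $k$ for which $[k,k+\eps]$ contains more than $\operatorname{rank}K$ of them. Choose a nonzero combination $\Phi=\sum c_n\Phi_n$ of the corresponding modes for which the last term in \eqref{eq:weak} is absent. Since
\[
(-\Delta+2ik\partial_1)\Phi=-\Delta\sum c_n(1-k/k_n)\Phi_n ,
\]
we get $1\le c\eps$. This is false for small $\eps$.

(b) Inequality \eqref{eq:weak} holds for all real $k$ if we replace $|k|$ by $1+|k|$ and add $c\|\Phi\|$ on the right. A wave of finite energy has the form $\theta=\sum c_ne^{ik_nt}e_n/(\sqrt2|k_n|)$, with $\cE=\sum|c_n|^2$. The function
\[
\Theta(\xi,\tau)=\theta(\xi,\tau+\xi_1)=\sum c_ne^{ik_n\tau}\Phi_n(\xi)
\]
satisfies $\|\nabla\Theta(\tau)\|^2=\cE$ and $2\partial_1\Theta_\tau=\Delta\Theta$. With $\chi_T$ as in the proof of Theorem~\ref{thm:main},
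\[
(-\Delta+2\partial_1\partial_\tau)(\chi_T\Theta)=2\chi_T'\partial_1\Theta ,
\]
and the squared norm of this function in $H^1(\R;W')$ is at most $c\cE/T$. Apply the extended form of \eqref{eq:weak} to the Fourier transform of $\chi_T\Theta$. The squared left side integrates to a fixed multiple of $T\cE$. Fixing $T$ large, we obtain
\begin{equation}\label{eq:loss}
\cE\le c\|\theta\|^2_{H^2(0,T+l;L^2(\cO))}+c\|\theta\|^2_{L^2(\Omega\times(0,T+l))}.
\end{equation}

Take a trajectory as in the statement, of length greater than $T+l$. Ralston's construction \cite{Ra} gives Gaussian beams of frequency $k\to\infty$ along it. They have energy tending to one and $L^2$ norm $O(1/k)$, and they vanish on $\cO$. Their errors in the equation and the boundary condition are $O(k^{-N})$ in $C^N$, for any prescribed $N$. Correcting these errors gives exact solutions for which $\cE\to1$ and the right side of \eqref{eq:loss} tends to zero. This is a contradiction.
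\end{proof}

\subsection{Growth of $\Pi_\omega$ as $\omega\uparrow\omega_0$}

\begin{framed}
\begin{theorem}\label{thm:cost}
Consider setting (U) with $\partial\Omega$ smooth. For every $\nu>0$ and every nonempty open $\cO$ there is $c_1$ such that $\Pi_\omega$ exists and
\[
\|\Pi_\omega\|\le\exp\big(c_1/\sqrt{\omega_0-\omega}\,\big)\qquad\forall\,\omega\in[0,\omega_0).
\]
If $\nu>\nu_c$, $d\ge2$, $\Omega$ is a ball and $\overline\cO\subset\Omega$, then there is $c_2>0$ such that $\|\Pi_\omega\|\ge\exp(c_2/\sqrt{\omega_0-\omega})$ for all $\omega<\omega_0$ close to $\omega_0$.
\end{theorem}
\end{framed}

\begin{proof}
By monotonicity we may assume that $\eps=\omega_0-\omega$ is small.

\emph{Upper bound. Step 1: preliminaries.} Call a root of $p_{\mu_j}$ \emph{bad} if its real part exceeds $\eps/2$. By \eqref{eq:dk}, bad roots lie in a fixed bounded set and occur only for $\mu_j\le\Lambda^2$, where $\Lambda=c\eps^{-1/2}$. Write $a_1\lesssim a_2$ for $a_1\le e^{c\Lambda}a_2$. This notation absorbs powers of $1/\eps$ and the number of eigenvalues below $\Lambda^2$.

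The spectral inequality \cite{LeZu} states that $\|\phi\|\le ce^{c\Lambda}\|\phi\|_\cO$ on the span of the $e_j$ with $\mu_j\le\Lambda^2$. Hence these $e_j$ have a biorthogonal family $(\psi_j)$ in $L^2(\cO)$ with $\|\psi_j\|_\cO\lesssim1$.

If $\Re\zeta\ge1$, then $|\delta|<g$ and so $\Re\lambda<0$. As in \eqref{eq:id}, $\Re\big(M(\delta)\phi,\overline{\zeta\phi}\big)\ge\|\nabla\phi\|^2$. Therefore
\begin{equation}\label{eq:coer}
\|M(\delta)^{-1}\|_{\cL(W',W)}\le c|\zeta|\qquad\text{if }\Re\zeta\ge1 .
\end{equation}
In particular $\Re(1/\delta)\le c$ at every root.

\emph{Step 2: the input.} Put $q(\delta)=\delta^{-2}e^{-\nu\beta gl/\delta}$. By Step 1, $|q|\ge1/c$ at the bad roots, and $|q|+|q'|\le c\eps^{-4}$ on $\Re\delta\ge\eps/2$. Let
\[
Q_j(\delta)=\prod_{\delta_*}\Big(1-\frac{q(\delta)}{q(\delta_*)}\Big),
\]
where $\delta_*$ runs over the bad roots of $p_{\mu_j}$, with multiplicity. On $\Re\delta>\eps$ we have $|1-Q_j|\lesssim|q|$ and $|Q_j/p_{\mu_j}|\lesssim1$.

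Let $\|x^0\|_X\le1$. Put $m=e^{-\nu\zeta\xi_1}$, $F=\gamma y^0+(\lambda+\cD-\eta\Delta)z^0$ and $F_j=(F,m^{-1}e_j)$, and define
\[
\hat u=-\frac m\gamma\sum_{\mu_j\le\Lambda^2}(1-Q_j)F_j\psi_j .
\]
On $\Re\delta>\eps$ we have $|m|\le c$ and $|qm^{-1}|\le|\delta|^{-2}$. Hence $\|\hat u\|\lesssim(1+|\delta|)^{-1}$ there.

\emph{Step 3: the state.} By \eqref{eq:conj}, equation \eqref{eq:Z} with this input is solved by
\[
\hat z=\delta m\sum_{j\ge1}\frac{Q_jF_j}{p_{\mu_j}}\,e_j ,
\]
where $Q_j=1$ for $\mu_j>\Lambda^2$. For these $j$ we have $|p_{\mu_j}|\ge(\eps/2)^3$ and $\eta\delta^2\mu_j=p_{\mu_j}-p_0$. So $\mu_j/|p_{\mu_j}|\lesssim1$ for $\delta$ in any fixed bounded set with $\Re\delta>\eps$. Thus $\hat z$ is holomorphic on $\Re\delta>\eps$ with values in $W$.

For bounded $\delta$ we get $\|\hat z\|_W\lesssim1$, from the series if $\Re\zeta\le1$ and from \eqref{eq:coer} otherwise. Define $\hat y$ by the second equation in \eqref{eq:res}. For large $|\delta|$, analyticity of the semigroup gives $\|R(\delta)\|\le c/|\delta|$. Altogether,
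\[
\|\hat x(\delta)\|_X+\|\hat u(\delta)\|\lesssim(1+|\delta|)^{-1}\qquad\text{for }\Re\delta>\eps .
\]
By the Paley--Wiener theorem, $(\hat x,\hat u)$ is the transform of a solution of \eqref{eq:shift} with initial state $x^0$ and $\int_0^\infty e^{-2\eps t}(\|x\|_X^2+\|u\|^2)\,dt\lesssim1$.

\emph{Lower bound.} Let $\phi$ be a Dirichlet eigenfunction with eigenvalue $k^2$. By \eqref{eq:dk}, $\Re\delta_k\ge2\eps$ if $k$ is large and $k\le\eps^{-1/2}/c$. The function $f=e^{\nu\zeta\xi_1}\phi$ satisfies $M(\delta_k)^tf=0$, so \eqref{eq:test2} gives
\begin{equation}\label{eq:low}
\eps\|\phi\|^2\le c\,\cV(\omega)\|\phi\|_\cO^2 .
\end{equation}
We use whispering gallery modes, written for the unit ball; other balls differ by a dilation. Let $\phi=r^{1-d/2}J_m(kr)Y_n$, where $Y_n$ is a spherical harmonic of degree $n$, $m=n+d/2-1$, and $k\sim n$ is the first positive zero of the Bessel function $J_m$. Fix $r_1<1$ with $\overline\cO\subset\{r<r_1\}$. For some $\vartheta>0$ and all large $n$, Bessel's equation gives
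\[
(r\partial_r)^2J_m(kr)=(m^2-k^2r^2)J_m(kr)\ge\vartheta^2m^2J_m(kr)\qquad\text{on }(0,r_1).
\]
Hence $r^{-\vartheta m}J_m(kr)$ increases there, and $\|\phi\|_\cO\le ce^{-n/c}\|\phi\|$. Taking $n$ comparable to $\eps^{-1/2}$ in \eqref{eq:low} completes the proof.
\end{proof}

\section{Examples}\label{sec:ex}

Take the material constants of \cite{SiNa}, namely $\eta=\kappa=0.01$ and $\gamma=1$. Then $\omega_0=100.01$ and $\nu_c\approx1.414$. Let $\Omega$ be the unit disc, in setting (U), and compare the control regions
\[
\cO_1=\{|\xi|<0.99\},\qquad\cO_2=\{0.99<|\xi|<1\}.
\]
For $\nu=1$ both admit a critical gain, by Theorem~\ref{thm:main}. For $\nu=2$ the thin ring $\cO_2$ still does, since every ray enters it. The disc $\cO_1$ covers 98 percent of the area, but an inscribed regular polygon with many sides avoids its closure. So for $\nu=2$ it admits no critical gain, and $\log\|\Pi_\omega\|$ is comparable to $(\omega_0-\omega)^{-1/2}$.

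In setting (I), uniform heating $b=1$ admits a critical gain for all $\eta,\gamma,\kappa,\nu>0$. Condition (ii) of Theorem~\ref{thm:interval} is clear, as is (i) for $f=1$. For $f$ in \eqref{eq:fj}, integrating \eqref{eq:neu} gives
\[
\lambda\int_0^1f\,d\xi=\nu\big((-1)^je^{\nu\zeta}-1\big).
\]
The right side can vanish only if $\Re\zeta=0$. The relation in \eqref{eq:fj} would then force $\Re\lambda=0$. But $\Re\zeta=0$ implies $|\delta|\le g$, and hence $\Re\lambda\le-\kappa$. So (i) holds.

\section{Conclusion}\label{sec:con}

Near the accumulation point, a heat equation with exponential memory in a uniform flow behaves like a damped wave equation in a reciprocal time variable. With Dirichlet conditions and $\nu<\nu_c$, its damping suffices, and LQR design reaches the rate $\omega_0$ from any nonempty open set. For $\nu\ge\nu_c$ it does so exactly when waves are observable. General incompressible flows are covered by a resolvent criterion, and the insulated interval by explicit conditions on the actuator.

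Some questions remain open. Theorem~\ref{thm:nogain} does not decide whether gains other than the LQR gain can be critical when $\nu=\nu_c$, or when observability fails only through rays that touch $\overline\cO$ or graze the boundary. We have not turned \eqref{eq:R} into a condition on rays for general flows. We also make no claim that Galerkin approximations of $K_{\omega_0}$ keep the exact rate $\omega_0$.

\appendix
\section{Appendix}

The following lemma was used in the proof of Theorem~\ref{thm:flow}.

\begin{framed}
\begin{lemma}\label{lem:rec}
In setting (F), assume \eqref{eq:R2} and let $0<\alpha<\alpha_1$. For each $h\in W$, system \eqref{eq:rec} has a solution $(\Theta_h,\uu_h)$ that is linear in $h$, has $\Theta_h\in C([0,\infty);W)$, and satisfies \eqref{eq:recest}.
\end{lemma}
\end{framed}

\begin{proof}
\emph{Step 1: solutions and duality.} Let $G=(I-\Delta)^{-1}$ and $N_\pm=2G(\omega_0\pm\cD)\in\cL(W)$. Then $N_+=N_-^*$ and $\Re\langle N_\pm f,f\rangle_W=2\omega_0\|f\|^2$. So $N_\pm$ are accretive and injective with dense range, and $S_\pm=-N_\pm^{-1}$ generate mutually adjoint contraction semigroups on $W$.

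Equation \eqref{eq:rec} reads $\Theta+N_-\Theta'=G\bb\uu$. For $h\in D(S_-)$ and $\uu\in C_c^\infty((0,\infty);U)$ it has the $C^1$ solution
\[
\Theta(\tau)=e^{\tau S_-}h+G\bb\uu(\tau)-\int_0^\tau e^{(\tau-t)S_-}G\bb\uu'(t)\,dt ,
\]
which satisfies
\[
\frac12\frac d{d\tau}\|\Theta\|_W^2+2\omega_0\|\Theta'\|^2=\Re\langle\bb\uu,\Theta'\rangle .
\]
The solution map therefore extends boundedly from $W\times L^2(0,T;U)$ to $C([0,T];W)\cap H^1(0,T;L^2(\Omega))$. Write $\Theta(T)=e^{TS_-}h+\mathcal B_T\uu$.

For $f\in D(S_+)$ let $\Xi(\tau)=e^{\tau S_+}f$. Then
\[
\frac d{d\tau}\langle\Theta(\tau),\Xi(T-\tau)\rangle_W=-\langle\bb\uu(\tau),\Xi'(T-\tau)\rangle ,
\]
so $\|\mathcal B_T^*f\|^2=\int_0^T\|\Xi'\|_\cO^2\,d\tau$.

\emph{Step 2: weak observability.} The function $n(\tau)=\|\Xi(\tau)\|_W$ is nonincreasing. For $\chi\in C_c^\infty(0,\infty)$ we have $L_+(\partial_\tau)(\chi\Xi)=2\chi'(\omega_0+\cD)\Xi$. Apply \eqref{eq:R2} on the line $\Re\zeta=-s$, where $0\le s\le\alpha_1$. Plancherel's theorem gives
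\begin{equation}\label{eq:wt}
\int e^{2s\tau}|\chi|^2n^2\,d\tau\le c\int e^{2s\tau}\big(|\chi'|^2n^2+|\chi|^2\|\Xi'\|_\cO^2\big)\,d\tau .
\end{equation}

Let $\Lambda\ge2$, $T_0>0$ and $T=T_0+\Lambda^2+\Lambda$. Define $p$ by $p(0)=0$ and the following slopes: $p'=\alpha_1$ on $[0,T_0]$, $p'$ decreases linearly to zero on $[T_0,T_0+\Lambda^2]$, and $p'=0$ afterwards. The function $e^pn$ attains its maximum over $[0,\infty)$ at some $\tau_*\le T_0+\Lambda^2$. If $\tau_*\le\Lambda$, this maximum is at most $e^{\alpha_1\Lambda}n(0)$.

If $\tau_*>\Lambda$, put $s=p'(\tau_*)$. Since $|p''|\le\alpha_1/\Lambda^2$, maximality gives
\[
e^{s(\tau-\tau_*)}n(\tau)\le e^{\alpha_1/2}n(\tau_*)\qquad\text{for }|\tau-\tau_*|\le\Lambda .
\]
On $[\tau_*-1,\tau_*]$ the same quantity is at least $e^{-\alpha_1}n(\tau_*)$. In \eqref{eq:wt} take $\chi(\tau)=\chi_0((\tau-\tau_*)/\Lambda)$, where $\chi_0\in C_c^\infty(-1,1)$ equals one on $[-1/2,1/2]$. We get
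\[
n(\tau_*)^2\le c\Lambda^{-1}n(\tau_*)^2+ce^{2\alpha_1\Lambda}\|\mathcal B_T^*f\|^2 .
\]
Fix $\Lambda$, independently of $T_0$, so that the first term on the right is absorbed. In both cases
\[
n(T)\le n(T_0)\le e^{-\alpha_1T_0}e^{p(\tau_*)}n(\tau_*)\le e^{-\alpha_1(T_0-\Lambda)}n(0)+c\|\mathcal B_T^*f\| .
\]
Since $\alpha<\alpha_1$, for large $T_0$ there is $\vartheta<e^{-\alpha T}$ such that, by density,
\[
\|e^{TS_+}f\|_W^2\le\vartheta^2\|f\|_W^2+c^2\|\mathcal B_T^*f\|^2\qquad\forall\,f\in W .
\]

\emph{Step 3: iteration.} By Douglas' factorization lemma \cite{Do}, the last inequality gives $e^{TS_-}=\vartheta Z_1+c\mathcal B_TZ_2$ with contractions $Z_1$ and $Z_2$. The input $\uu=-cZ_2h$ thus achieves $\|\Theta(T)\|_W\le\vartheta\|h\|_W$. Repeat this on consecutive intervals of length $T$, as in \cite{TrWaXu}. Since $\vartheta e^{\alpha T}<1$, summing the bounds from Step 1 gives \eqref{eq:recest}.
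\end{proof}

\end{document}
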